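# On the convergence of the exponential multiplier method with independently varying penalty parameters

Claude

*Autonomous unpublished manuscript*

We study the exponential multiplier method when every constraint has its own penalty parameter. The program is convex, has a nonempty bounded solution set, and satisfies the usual constraint qualification. We require that, at each iteration, the products of penalty parameter and multiplier agree up to a fixed factor. Otherwise the parameters may change arbitrarily, and the minimizations need only pass a relative error test. We prove that the multiplier sequence has finite length. If the products are bounded away from zero, its limit is dual optimal, and the cost errors and constraint violations of the unaveraged primal iterates are summable. Convergence can fail if the factor tends to infinity, however slowly, or if the multipliers in the products are raised to a power $\alpha\in[0,1)$ and the factor exceeds one. The main tool is an inequality for paths through nested convex sets.

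*Key words:* Convex programming, multiplier method, exponential penalty, variable metric, finite length.

## 1. Introduction

We are concerned with the program

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g_j(x)\le 0,\quad j=1,\dots,m,$$

where $f,g_1,\dots,g_m:\mathbb R^n\to(-\infty,\infty]$ are closed, proper and convex. Its optimal value is denoted by $f^*$. Its Lagrangian and dual functional are

$$L(x,\mu)=f(x)+\sum_{j=1}^m\mu_jg_j(x),\qquad d(\mu)=\inf_{x\in\operatorname{dom}f}L(x,\mu),\qquad \mu\ge0.$$

We work throughout under the hypotheses of Tseng and Bertsekas [16].

**Assumption A.** (a) Problem (P) has optimal solutions, and they form a bounded set.

(b) For each $j$, $\operatorname{dom}f\subset\operatorname{dom}g_j$ and $\operatorname{ri}\operatorname{dom}f\subset\operatorname{ri}\operatorname{dom}g_j$.

(c) Some feasible $\bar x\in\operatorname{ri}\operatorname{dom}f$ satisfies every non-affine constraint strictly.

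The feasibility of $\bar x$ is implicit in [16]. It is a hypothesis of [13, Theorem 28.2], by which the set $M^*$ of maximizers of $d$ is nonempty and $d=f^*$ on $M^*$.

The exponential multiplier method is due to Kort and Bertsekas [9]. Given multipliers $\mu_j^k>0$ and penalty parameters $c_j^k>0$, it forms

$$A_k(x)=f(x)+\sum_{j=1}^m\frac{\mu_j^k}{c_j^k}\Big(e^{c_j^kg_j(x)}-1\Big)\tag{1.1}$$

and sets

$$x^k\in\arg\min_x A_k(x),\tag{1.2}$$

$$\mu_j^{k+1}=\mu_j^k\,e^{c_j^kg_j(x^k)},\qquad j=1,\dots,m.\tag{1.3}$$

Under Assumption A such an $x^k$ exists [16]. Two choices of the parameters are considered in [16]:

$$c_j^k=\omega^k\ge\bar\omega>0,\tag{1.4}$$

$$c_j^k=c/\mu_j^k.\tag{1.5}$$

The main theorem there [16, Proposition 3.1] concerns (1.4). It states that $\{\mu^k\}$ converges to a point of $M^*$, and that weighted averages of the $x^k$ are bounded and have only optimal cluster points. Convergence under (1.5) is left open in that paper.

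Neither rule lets the user adjust the penalty of one constraint independently of the others during the computation. We allow this, and ask only that

$$\omega^k\le c_j^k\mu_j^k\le\kappa\,\omega^k\qquad\forall j,\ \forall k,\tag{1.6}$$

for some constant $\kappa\ge1$ and some positive scalars $\omega^k$. The constant may be arbitrarily large, and no relation between successive iterations is imposed. Rule (1.5) is the case $\kappa=1$, $\omega^k=c$. We also weaken (1.2) to

$$x^k\in\operatorname{dom}f,\qquad A_k(x^k)\le d(\mu^{k+1}),\tag{1.7}$$

with $\mu^{k+1}$ given by (1.3). This is a relative error test of the kind used in [10], and it involves no summable tolerances.

Our first contribution (Proposition 3.1) is that (1.3), (1.6) and (1.7) imply $\sum_k\|\mu^{k+1}-\mu^k\|<\infty$. If $\sum_k\omega^k=\infty$, all the conclusions of the theorem of [16] follow. If $\inf_k\omega^k>0$, the cost errors and constraint violations of the $x^k$ themselves are summable.

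Our second contribution is to show that two natural changes to (1.6) destroy convergence. One cannot let $\kappa$ tend to infinity, at any rate (Proposition 4.2). Nor can one replace $c_j^k\mu_j^k$ by $c_j^k(\mu_j^k)^\alpha$ with $0\le\alpha<1$, for any $\kappa>1$ (Proposition 4.1). Condition (1.6) does not contain (1.4), and the case $\alpha=0$ shows that the theorem of [16] becomes false when (1.4) is relaxed to $\omega^k\le c_j^k\le\kappa\omega^k$. Under Slater's condition, this relaxation becomes valid once the parameters attached to very small multipliers are safeguarded (Corollary 3.1). We do not treat $\alpha>1$.

The closest earlier work is that of Silva, Eckstein and Humes [14]. For a broad class of multiplier methods, they allow independent parameters subject to lower bounds that generalize (1.5). They obtain subsequential convergence of the primal and dual iterates, extending results of Ben-Tal and Zibulevsky [2]. We therefore claim no novelty for the optimality of unaveraged cluster points. Auslender, Teboulle and Ben-Tiba [1] prove convergence of the whole dual sequence for related methods, which use a single parameter and a proximal kernel with an added quadratic term.

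Under (1.6), the dual iteration is a proximal method whose metric may change substantially at every step, so the usual monotonicity of the distance to a solution is lost. Even for quadratic proximal terms, the theorems we know on convergence of the whole sequence either control the changes of metric by a summable sequence [5, 12] or assume more than convexity, such as a Kurdyka–Łojasiewicz inequality [7]. An inequality of that type also underlies the recent finite length results for Bregman methods in [4]. For general convex functions, finite length is known in a fixed norm [6, 11, 15].

Our proof borrows the idea of averaging over directions from Manselli and Pucci [11] and Daniilidis et al. [6], and combines it with an induction on dimension. It also yields finite length for the quadratic proximal method with any metrics of bounded condition number, provided that a minimizer exists (Proposition 3.2).

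Vectors are columns, $\|\cdot\|$ is the Euclidean norm, "dist" is Euclidean distance, and $t_+=\max\{t,0\}$. We abbreviate $\Delta^k=\mu^{k+1}-\mu^k$.

## 2. The dual iteration

This section relates the multiplier steps to the level sets

$$S_k=\{\mu\ge0\mid d(\mu)\ge d(\mu^k)\},\qquad k\ge1.$$

These sets are closed and convex, since $d$ is an infimum of affine functions, and they contain $M^*$. Note from (1.1) and (1.3) that

$$A_k(x^k)=f(x^k)+\sum_{j=1}^m\Delta_j^k/c_j^k.\tag{2.1}$$

The first lemma restates the chain of inequalities [16, (3.4)]. It holds for arbitrary positive penalty parameters.

**Lemma 2.1.** (a) *Conditions (1.2) and (1.3) imply (1.7).*

(b) *Under (1.3) and (1.7), $d(\mu^1)$ is finite and $\{d(\mu^k)\}$ is nondecreasing. Hence $S_1\supset S_2\supset\cdots$.*

**Proof.** (a) An exact minimizer satisfies $d(\mu^{k+1})=L(x^k,\mu^{k+1})$; see [16, (2.4)]. The inequality $e^t-1\le te^t$ gives $A_k(x^k)\le L(x^k,\mu^{k+1})$.

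(b) Since $t\le e^t-1$, we have $d(\mu^k)\le L(x^k,\mu^k)\le A_k(x^k)\le d(\mu^{k+1})\le f^*$, and $A_k(x^k)$ is finite. $\square$

In the remainder of this section, and in Lemmas 3.2 and 3.3, the iterates satisfy (1.3), (1.6) and (1.7). We put

$$\rho_k=\operatorname{dist}(\mu^k,S_{k+1}).$$

We will use the entropy distance $q(u,v)=u\ln(u/v)-u+v$, defined for $u\ge0$ and $v>0$. It satisfies

$$\frac{(u-v)^2}{2\max\{u,v\}}\le q(u,v)\le\frac{(u-v)^2}{v}.\tag{2.2}$$

The left inequality comes from Taylor's formula in $u$, and the right one from $\ln t\le t-1$.

The next lemma bounds the change in each multiplier by a multiple of $\rho_k$, except when a small multiplier increases.

**Lemma 2.2.** *For each $j$ and $k$, either $|\Delta_j^k|\le5\kappa\rho_k$, or else $\mu_j^k<\rho_k$ and $\Delta_j^k>0$.*

**Proof.** Let $\nu$ be the point of $S_{k+1}$ nearest to $\mu^k$. Then
$$L(x^k,\nu)\ge d(\nu)\ge d(\mu^{k+1})\ge A_k(x^k).$$
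By (1.3) and (2.1), this means that

$$0\le\sum_{i=1}^m\frac{\nu_i\ln(\mu_i^{k+1}/\mu_i^k)-\Delta_i^k}{c_i^k}=\sum_{i=1}^m\frac{q(\nu_i,\mu_i^k)-q(\nu_i,\mu_i^{k+1})}{c_i^k}.$$

By (2.2) and (1.6), $\sum_iq(\nu_i,\mu_i^k)/c_i^k\le\rho_k^2/\omega^k$. Since $q\ge0$, we obtain

$$q(\nu_j,\mu_j^{k+1})\le c_j^k\rho_k^2/\omega^k\le\kappa\rho_k^2/\mu_j^k.\tag{2.3}$$

If $\rho_k=0$, this gives $\mu^{k+1}=\nu=\mu^k$. If $\mu_j^k<\rho_k$ and $\Delta_j^k\le0$, then $|\Delta_j^k|\le\mu_j^k<\rho_k$.

It remains to consider $\mu_j^k\ge\rho_k>0$. Suppose that $t=|\Delta_j^k|/\rho_k$ exceeds $5\kappa$. We have
$$|\nu_j-\mu_j^{k+1}|\ge(t-1)\rho_k,\qquad \max\{\nu_j,\mu_j^{k+1}\}\le(1+t)\mu_j^k.$$
Hence (2.2) and (2.3) give $(t-1)^2\le2\kappa(1+t)$. As $t>5$, it follows that $\frac{16}{25}t^2\le\frac{12}{5}\kappa t$. Thus $t<4\kappa$, a contradiction. $\square$

Affine constraints can make the level sets unbounded. The following weaker property will suffice.

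**Lemma 2.3.** *There is a scalar $R>0$ such that $\operatorname{dist}(\mu,M^*)\le R$ for all $\mu\in S_1$.*

**Proof.** Let $J=\{j\mid g_j(\bar x)<0\}$, and let $E$ be the subspace parallel to the affine hull of $\operatorname{dom}f$. For $j\notin J$, the function $g_j$ is affine and vanishes at $\bar x$. Thus $g_j(x)=b_j^{\mathsf T}(x-\bar x)$ on $\operatorname{dom}f$ for some $b_j\in E$. Define the linear maps

$$v(\mu)=\sum_{j\notin J}\mu_jb_j,\qquad T\mu=\big((\mu_j)_{j\in J},\,v(\mu)\big).$$

For $\mu\ge0$, the value $d(\mu)$ depends only on $T\mu$.

We show that $T$ is bounded on $S_1$. The inequality $d(\mu^1)\le L(\bar x,\mu)$ bounds $\mu_j$ for $j\in J$. Choose $r>0$ so that the closed ball of radius $r$ about $\bar x$ in $\bar x+E$ lies in $\operatorname{ri}\operatorname{dom}f$. The functions $f$ and $g_j$ are bounded on this ball. If $v(\mu)\ne0$, evaluating $L(\cdot,\mu)$ at $\bar x-rv(\mu)/\|v(\mu)\|$ gives $d(\mu^1)\le K-r\|v(\mu)\|$, with $K$ independent of $\mu\in S_1$. So $v(\mu)$ is bounded as well.

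Fix $\mu^*\in M^*$. The nonempty polyhedron $\{\nu\ge0\mid T\nu=T\mu^*\}$ lies in $M^*$. By Hoffman's bound [8], the distance to it from any $\mu\ge0$ is at most a constant times $\|T\mu-T\mu^*\|$. $\square$

## 3. Convergence analysis

We first show that the multipliers travel a finite distance. Optimality then follows because each error, multiplied by $\omega^k$, is bounded by a constant times the length of the corresponding step.

### 3.1. Finite length of the multiplier sequence

The analysis rests on the following geometric fact, proved in the Appendix.

**Lemma 3.1.** *For every $m$ and every $\varepsilon\in(0,1)$ there is a constant $C=C(m,\varepsilon)$ with the following property. If $S_1\supset\cdots\supset S_{N+1}$ are any closed convex subsets of $\mathbb R^m$, and $z^k\in S_k$ for each $k$, then*

$$\sum_{k=1}^N\operatorname{dist}(z^k,S_{k+1})\le\varepsilon\sum_{k=1}^N\|z^{k+1}-z^k\|+C\max_{1\le k\le N}\operatorname{dist}(z^k,S_{N+1}).$$

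The constant produced by the proof grows very quickly with $m$, so we use the lemma only qualitatively.

**Lemma 3.2.** $\sum_k\|\Delta^k\|<\infty$.

**Proof.** Take $\varepsilon=1/(20\kappa m)$, let $C$ and $R$ be as in Lemmas 3.1 and 2.3, and put $H=(C+1)R/\varepsilon$. Every $S_l$ contains $M^*$, so $\operatorname{dist}(\mu^k,S_l)\le R$ for all $k,l\ge1$. In particular $\rho_k\le R$. Define

$$\Lambda_N=\sum_{k=1}^N\min\{\|\Delta^k\|,H\}.$$

Suppose that exactly $t$ of the indices $k=1,\dots,N$ satisfy $\|\Delta^k\|>H$. The other indices form at most $t+1$ runs of consecutive integers. Apply Lemma 3.1 to each run, and use $\rho_k\le R$ for the $t$ long steps. This gives

$$\sum_{k=1}^N\rho_k\le\varepsilon(\Lambda_N-tH)+(t+1)CR+tR=\varepsilon\Lambda_N+CR.\tag{3.1}$$

Next let $\phi(u)=\min\{u,R+H\}$. We claim that, for all $j$ and all $k\ge1$,

$$\min\{|\Delta_j^k|,H\}\le10\kappa\rho_k+\phi(\mu_j^{k+1})-\phi(\mu_j^k).\tag{3.2}$$

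In the first case of Lemma 2.2 this holds because $\phi$ is 1-Lipschitz. In the second case, $\mu_j^k<R$ and $\Delta_j^k>0$, so $\phi(\mu_j^{k+1})-\phi(\mu_j^k)\ge\min\{\Delta_j^k,H\}$.

Summing (3.2) over $j$ and $k$, and using (3.1), we get

$$\Lambda_N\le10\kappa m\sum_{k=1}^N\rho_k+m(R+H)\le\tfrac12\Lambda_N+10\kappa mCR+m(R+H).$$

Thus $\{\Lambda_N\}$ is bounded. Only finitely many steps can then be longer than $H$, and the lemma follows. $\square$

### 3.2. Primal and dual optimality

**Lemma 3.3.** *There is a scalar $B$ such that, for all $k$,*

$$\omega^k\sum_{j=1}^m\big(g_j(x^k)\big)_+\le\|\Delta^k\|_1,\qquad \omega^k|f(x^k)-f^*|\le B\|\Delta^k\|_1,$$

$$0\le\omega^k\big(f^*-d(\mu^{k+1})\big)\le2B\|\Delta^k\|_1.$$

**Proof.** Fix $\mu^*\in M^*$. By Lemma 3.2, some $B$ bounds all components of $\mu^*$ and of the $\mu^k$. If $g_j(x^k)>0$, then

$$g_j(x^k)=\frac{\ln(\mu_j^{k+1}/\mu_j^k)}{c_j^k}\le\frac{\Delta_j^k}{c_j^k\mu_j^k}\le\frac{\Delta_j^k}{\omega^k},$$

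which proves the first estimate. Put $\beta=B\|\Delta^k\|_1/\omega^k$. The first estimate gives
$$f^*\le L(x^k,\mu^*)\le f(x^k)+\beta.$$
Since $1/c_j^k\le B/\omega^k$, relations (2.1) and (1.7) give

$$f(x^k)-\beta\le A_k(x^k)\le d(\mu^{k+1})\le f^*.$$

The other two estimates follow from these two chains. $\square$

We can now state the main result. Let

$$\sigma_k=\omega^0+\cdots+\omega^k,\qquad y^k=(\omega^0x^0+\cdots+\omega^kx^k)/\sigma_k.$$

**Proposition 3.1.** *Let Assumption A hold, let $\mu^0>0$, and let $\{x^k\}$ and $\{\mu^k\}$ satisfy (1.3) together with either (1.2) or (1.7). Suppose that the penalty parameters satisfy (1.6).*

(a) *The sequence $\{\mu^k\}$ converges, and*

$$\sum_k\|\mu^{k+1}-\mu^k\|<\infty,\qquad \sum_k\omega^k\Big(|f(x^k)-f^*|+\sum_{j=1}^m\big(g_j(x^k)\big)_+\Big)<\infty.$$

(b) *If $\sigma_k\to\infty$, the limit of $\{\mu^k\}$ belongs to $M^*$, and $f^*-d(\mu^{k+1})=o(1/\sigma_k)$. Moreover, $\{y^k\}$ is bounded and its cluster points solve (P).*

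(c) *If $\inf_k\omega^k>0$, the second series in (a) converges without the factors $\omega^k$. Moreover, $\{x^k\}$ is bounded and its cluster points solve (P).*

**Proof.** Part (a) follows from Lemmas 2.1(a), 3.2 and 3.3.

For (b), put $e_k=f^*-d(\mu^{k+1})$. This sequence is nonnegative and nonincreasing, and $\sum_k\omega^ke_k<\infty$ by Lemmas 3.2 and 3.3. For $k>i$ we have
$$(\sigma_k-\sigma_i)e_k\le\sum_{l>i}\omega^le_l.$$
Letting $k\to\infty$ and then $i\to\infty$ shows that $\sigma_ke_k\to0$. The limit of $\{\mu^k\}$ is therefore optimal, by the upper semicontinuity of $d$.

Now consider the closed proper convex function $F=\max\{f-f^*,g_1,\dots,g_m\}$. The set $\{F\le0\}$ is the solution set of (P). It is nonempty and bounded, so all level sets of $F$ are bounded [13, Corollary 8.7.1]. Hence any sequence along which $\limsup F\le0$ is bounded and has only optimal cluster points. By (a) and convexity, $F(y^k)\le K/\sigma_k$ for a constant $K$. This completes (b).

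Under the hypothesis of (c), part (a) gives the summability assertion, and hence $\limsup_kF(x^k)\le0$. $\square$

The proposition also covers parameters that are merely comparable with one another, provided that they are increased for multipliers below a threshold. The threshold may be arbitrarily small.

**Corollary 3.1.** *Let Assumption A hold with $g_j(\bar x)<0$ for all $j$, and let $\theta>0$. Then Proposition 3.1 remains true when (1.6) is replaced by*

$$c_j^k=\omega^k\gamma_j^k\max\{1,\theta/\mu_j^k\},\qquad 1\le\gamma_j^k\le\kappa.$$

**Proof.** By Lemma 2.1, $d(\mu^1)\le L(\bar x,\mu^k)$ for $k\ge1$. So all $\mu_j^k$ are bounded by some $B\ge\theta$. Then $\theta\omega^k\le c_j^k\mu_j^k\le\kappa B\omega^k$, which is (1.6) with $\theta\omega^k$ and $\kappa B/\theta$ in place of $\omega^k$ and $\kappa$. $\square$

### 3.3. Quadratic proximal terms

Lemma 3.1 has a similar consequence for the variable metric proximal method.

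**Proposition 3.2.** *Let $h:\mathbb R^m\to(-\infty,\infty]$ be closed, proper and convex, and suppose that it has a minimizer. Let $H_k$ be symmetric positive definite matrices with condition numbers at most $\kappa$, and let*

$$z^{k+1}=\arg\min_z\big\{h(z)+\tfrac12(z-z^k)^{\mathsf T}H_k(z-z^k)\big\}.$$

*Then $\sum_k\|z^{k+1}-z^k\|<\infty$. If $\sum_k1/\|H_k\|=\infty$, the limit of $\{z^k\}$ minimizes $h$.*

**Proof.** Let $Z$ be the set of minimizers, and here let $S_k=\{h\le h(z^k)\}$ for $k\ge1$. These sets are nested. The point $z^{k+1}$ is nearest to $z^k$ in $S_{k+1}$ for the norm defined by $H_k$, so $\|z^{k+1}-z^k\|\le\sqrt\kappa\operatorname{dist}(z^k,S_{k+1})$. Lemma 3.1 with $\varepsilon=1/(2\sqrt\kappa)$ gives

$$\Lambda_N:=\sum_{k=1}^N\|z^{k+1}-z^k\|\le2\sqrt\kappa\,C\max_{1\le k\le N}\operatorname{dist}(z^k,Z).\tag{3.3}$$

Suppose that $w^i\in S_1$, $\|w^i\|\to\infty$ and $w^i/\|w^i\|\to u$. Then $u$ is a direction of recession of $S_1$, and hence of $Z$ [13, Theorems 8.2 and 8.7]. So $\operatorname{dist}(w^i,Z)=o(\|w^i\|)$. Consequently, for every $\delta>0$ there is a $b$ such that $\operatorname{dist}(z,Z)\le\delta\|z-z^1\|+b$ on $S_1$. The maximum in (3.3) is thus at most $\delta\Lambda_N+b$, and a small enough $\delta$ shows that $\{\Lambda_N\}$ is bounded.

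Finally, the vectors $s^k=H_k(z^k-z^{k+1})\in\partial h(z^{k+1})$ satisfy $\sum_k\|s^k\|/\|H_k\|<\infty$. If $\sum_k1/\|H_k\|=\infty$, a subsequence of $\{s^k\}$ tends to zero. The last assertion follows because the graph of $\partial h$ is closed. $\square$

## 4. Counterexamples for other penalty rules

We construct the multiplier sequence first and fit a program to it afterwards. Bolte and Pauwels [3] obtain counterexamples for several other methods in this way. The spiral in Proposition 4.2 is in the spirit of their example for alternating minimization. In both of our examples the minimizations are exact, and we do not attempt to keep $\{\omega^k\}$ bounded above.

**Lemma 4.1.** *Let $\{\mu^k\}\subset(0,\infty)^m$ be bounded, let $w_j^k>0$, and put $a_j^k=\ln(\mu_j^{k+1}/\mu_j^k)/w_j^k$. Suppose that*

$$\beta_k:=\inf_{l\ge k+2}(a^k)^{\mathsf T}(\mu^l-\mu^{k+1})>0\qquad\forall k.\tag{4.1}$$

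*Then there exist scalars $\omega^k\ge1$ and a strictly feasible program (P), with $m$ affine constraints and satisfying Assumption A, for which (1.2)–(1.3) with $c_j^k=\omega^kw_j^k$ generates $\{\mu^k\}$ from $\mu^0$.*

**Proof.** Consider the affine functions and their coefficient vectors

$$\ell_k(\mu)=\frac{(a^k)^{\mathsf T}(\mu-\mu^{k+1})-\beta_k}{\omega^k},\qquad x^k=\big(\ell_k(0),\,a^k/\omega^k\big)\in\mathbb R^{1+m}.$$

Since $\ell_i(\mu^{i+1})<0$, we can choose the $\omega^k\ge1$ successively so large that $\|x^k\|\le1$ and $\ell_k(\mu^{i+1})\ge\ell_i(\mu^{i+1})$ for all $i<k$. By (4.1), we also have $\ell_i(\mu^{k+1})\ge0$ for $i<k$. Hence, for each $k$, the minimum of $\ell_i(\mu^{k+1})$ over all $i$ is attained at $i=k$.

Let $\hat x=(\sup_k\|\mu^k\|_1,-1,\dots,-1)$, and let $X$ be the closed convex hull of $\hat x$ and the $x^k$. For $x=(x_0,x_1,\dots,x_m)$, set $f(x)=x_0$ on $X$, $f(x)=\infty$ elsewhere, and $g_j(x)=x_j$. The set $X$ is compact, and points of $\operatorname{ri}X$ near $\hat x$ are strictly feasible. So Assumption A holds.

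We have $L(x^i,\mu)=\ell_i(\mu)$ and $L(\hat x,\mu^{k+1})\ge0$. Thus $x^k$ minimizes over $X$ the linear function with gradient $(1,\mu^{k+1})$. On $X$, the function $A_k$ agrees with a smooth convex function that has this same gradient at $x^k$. So $x^k$ satisfies (1.2). By strict convexity in $(x_1,\dots,x_m)$, every minimizer of $A_k$ gives the same update, namely $\mu^{k+1}$. $\square$

### 4.1. Smaller powers of the multipliers

**Proposition 4.1.** *Let $0\le\alpha<1$ and $\kappa>1$. There exist a strictly feasible program with five affine constraints satisfying Assumption A, a vector $\mu^0>0$, and parameters with*

$$\omega^k\ge1,\qquad\omega^k\le c_j^k(\mu_j^k)^\alpha\le\kappa\,\omega^k\qquad\forall j,\ \forall k,$$

*for which the multipliers generated by (1.2)–(1.3) do not converge.*

**Proof.** We apply Lemma 4.1 with $w_j^k=\gamma_j^k(\mu_j^k)^{-\alpha}$, where $\gamma_j^k\in[1,\kappa]$. Thus

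$$a_j^k=(\mu_j^k)^\alpha\ln(\mu_j^{k+1}/\mu_j^k)/\gamma_j^k.$$

Write $\mu=(v,h)$ with $v=(\mu_1,\mu_2,\mu_3)$ and $h=(\mu_4,\mu_5)$, and split $a=(a_v,a_h)$ likewise. Fix $r\in(1,\sqrt\kappa)$, put $\theta=(1-\alpha)/4$, and choose $s$ with

$$\alpha+\theta<s<(1+\alpha)/2.\tag{4.2}$$

The vector $h$ will always equal $\lambda(1,r)$ or $\lambda(r,1)$ for some $\lambda\in(0,1]$, which we call its *level*.

*The sequence.* It consists of stages $p=p_0,p_0+1,\dots$, where $p_0$ is a large even integer. Stage $p$ depends on a number $\varepsilon_p\in(0,\frac12]$, chosen below so that $\{\varepsilon_p\}$ decreases. Put $t=4^{-p}$ and $N=t^{-2}$. Define levels by $\lambda_N=\varepsilon_p$ and $\lambda_{i+1}=\lambda_i^\theta$, so that $\lambda_1<\cdots<\lambda_N$.

The stage has phases $i=1,\dots,N$, each made of a drop followed by a slide.

- The *drop* is one step. It lowers both $\mu_1$ and $\mu_2$ by $2^{-p}$ if $i=1$, and by $t^3$ if $i>1$. It leaves $\mu_3$ unchanged and moves $h$ to $\lambda_i(1,r)$.
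- The *slide* has $1/\delta_i:=\lceil\lambda_i^{-s}\rceil$ steps. Each step interchanges the components of $h$ and adds $\delta_iu^i$ to $v$, where
$$u^i=\big((-1)^it-t^3,\ -(-1)^it-t^3,\ (-1)^pt^2\big).$$

An iterate belongs to the phase of the step that produces it.

The sum $\mu_1+\mu_2$ decreases at every step, and its total decrease in stage $p$ is $O(2^{-p})$. Start with $h=(1,r)$, $\mu_3=1$, and the common value of $\mu_1$ and $\mu_2$ for which both tend to $1$. During stage $p$ we then have $\mu_1,\mu_2=1+O(2^{-p})$ and $|\mu_1-\mu_2|\le2t$. The component $\mu_3$ goes from $1$ to $2$ in even stages and returns in odd stages. So for large $p_0$ the sequence is positive and bounded, and it does not converge.

*The weights.* For $j\le3$ we can write $a_j^k=\xi_j^k\Delta_j^k/\gamma_j^k$, with $\xi_j^k\in[\frac12,2]$ and $\xi_1^k,\xi_2^k=1+O(2^{-p})$.

In a drop, choose $\gamma_1^k,\gamma_2^k\in[1,\kappa]$ so that $a_1^k=a_2^k$. This is possible when $p_0$ is large. In a slide step, give weight $\kappa$ to whichever of $\mu_1,\mu_2$ increases, and to whichever of $\mu_4,\mu_5$ decreases. All other weights equal $1$.

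For a slide step $k$ in phase $i$ of stage $p$, these choices give

$$a_1^k+a_2^k=-\delta_it\big(1-1/\kappa+O(2^{-p})\big),\qquad a_1^k,a_2^k=O(\delta_it),\qquad a_3^k=O(\delta_it^2).$$

If $\mu^l$ belongs to a later stage, then $v^l-v^{k+1}=(-D+O(t),-D+O(t),O(1))$ for some $D\ge2^{-p-1}$. The implied constants are absolute, and $t=4^{-p}$. We can therefore fix $p_0$, independently of the $\varepsilon_p$, so that

$$(a_v^k)^{\mathsf T}(v^l-v^{k+1})\ge\delta_it^2\tag{4.3}$$

for all such $k$ and $l$.

*Verification of (4.1).* Fix $p$ and a step $k$ in phase $i$. Write $\varepsilon=\varepsilon_p$, $\lambda=\lambda_i$ and $G=(a^k)^{\mathsf T}(\mu^l-\mu^{k+1})$, where $l\ge k+2$. Note that $\lambda^s/2\le\delta_i\le\lambda^s$. Below, $K_1$ and $K_2$ are positive constants depending only on $\alpha,\kappa,r,p$.

Suppose first that $k$ is a slide step. Up to the order of its components,
$$a_h^k=\lambda^\alpha(\ln r)\,(1,-r^\alpha/\kappa).$$
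Since $r^{1+\alpha}<\kappa$, we have $(a_h^k)^{\mathsf T}h^l\ge K_1\lambda^\alpha\lambda'$, where $\lambda'$ is the level of $h^l$. Also $(a_h^k)^{\mathsf T}h^{k+1}\le K_2\lambda^{1+\alpha}$. There are three cases.

1. If $\mu^l$ is in the same phase, then $v^l-v^{k+1}$ is a positive integer multiple of $\delta_iu^i$. Hence $G\ge K_1\lambda^{2s}-K_2\lambda^{1+\alpha}$.
2. If $\mu^l$ is in a later phase of the same stage, then $\lambda'\ge\lambda^\theta$. Hence $G\ge K_1\lambda^{\alpha+\theta}-K_2\lambda^s-K_2\lambda^{1+\alpha}$.
3. If $\mu^l$ is in a later stage, then (4.3) gives $G\ge K_1\lambda^s-K_2\lambda^{1+\alpha}$.

Suppose next that $k$ is a drop. Then $a_1^k=a_2^k\le-K_1$, $a_3^k=0$ and $\|a_h^k\|\le K_2\ln(1/\varepsilon)$. There are two more cases.

4. If $\mu^l$ is in the same phase, then $\mu_1+\mu_2$ has since decreased by at least $2\delta_it^3$, and the level is still $\lambda\le\varepsilon$. Hence $G\ge K_1\lambda^s-K_2\lambda\ln(1/\lambda)$.
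5. Otherwise $\mu_1+\mu_2$ has since decreased by at least $2t^3$, and both levels are at most $\varepsilon$. Hence $G\ge K_1-K_2\varepsilon\ln(1/\varepsilon)$.

By (4.2), all five lower bounds are positive for every $\lambda\le\varepsilon$ once $\varepsilon$ is small enough. They depend neither on $l$ nor on the later choices $\varepsilon_{p+1},\varepsilon_{p+2},\dots$. Choosing the $\varepsilon_p$ successively gives (4.1). $\square$

### 4.2. Unbounded ratios

**Proposition 4.2.** *Let $\kappa_k\to\infty$. There exist a strictly feasible program with two affine constraints satisfying Assumption A, a vector $\mu^0>0$, and parameters with*

$$1\le\omega^k\le c_j^k\mu_j^k\le\kappa_k\,\omega^k\qquad\text{for all $j$ and all large $k$},$$

*for which the multipliers generated by (1.2)–(1.3) do not converge.*

**Proof.** Let $U$ be the rotation of the plane through a right angle. Consider the spiral in $[1,5]^2$ with vertices

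$$v^i=(3,3)+(1+2^{-i})\,U^i(1,1),\qquad i\ge0.$$

Divide edge $i$, from $v^i$ to $v^{i+1}$, into $N_i$ equal steps, and let $\{\mu^k\}$ list the resulting points in order. This sequence does not converge.

Along edge $i$, one coordinate moves towards $3$ by $2^{-i-1}$, while the other moves by more than $2$. Let $b^i$ have the same signs as $v^{i+1}-v^i$, with absolute value $1$ in the former coordinate and $2^{-i-5}$ in the latter. Then $(b^i)^{\mathsf T}(v^{i+1}-v^i)>0$, and

$$(b^i)^{\mathsf T}(v^l-v^{i+1})\ge2^{-i-2}-4\cdot2^{-i-5}>0\qquad\forall l\ge i+2.$$

For a step $k$ on edge $i$, choose $w_j^k>0$ so that $a^k$ is a positive multiple of $b^i$ and $\min_jw_j^k\mu_j^k=1$. The two inequalities above imply (4.1).

The numbers $\mu_j^k\ln(\mu_j^{k+1}/\mu_j^k)/\Delta_j^k$ lie in $[\frac15,5]$. So on edge $i$ we have $\max_jw_j^k\mu_j^k\le K_i$, for a constant $K_i$ that does not depend on the subdivisions. For each $i\ge1$, take $N_{i-1}$ so large that $\kappa_k\ge K_i$ for every step $k$ after edge $i-1$. Lemma 4.1 now gives the result. $\square$

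## Appendix. Proof of Lemma 3.1

To carry out an induction on dimension, we prove a statement that tolerates small errors.

Let $I$ be a finite interval of integers, and let points $z^k\in\mathbb R^m$ be given for $k\in I$ and for $k=\max I+1$. Write $s(k,l)=\sum_{i=k}^{l-1}\|z^{i+1}-z^i\|$. For $k\in I$, let $\rho_k\ge0$ be scalars and $u^k$ vectors with $\|u^k\|\le1$, such that

$$(u^k)^{\mathsf T}(z^l-z^k)\ge\rho_k-\eta\,s(k,l)\qquad\text{for }k<l\le\max I+1.\tag{A.1}$$

For an interval $J\subset I$, define

$$P(J)=\sum_{k\in J}\rho_k,\qquad\Lambda(J)=\sum_{k\in J}\|z^{k+1}-z^k\|,$$

$$W(J)=\max\big\{\rho_k+(u^k)^{\mathsf T}(z^k-z^i)\ \big|\ i,k\in J,\ i\le k\big\}.$$

All three are zero when $J$ is empty. Note that $0\le\rho_k\le W(J)\le W(I)$ for $k\in J$.

**Claim.** *For every integer $r\ge0$ and every $\varepsilon\in(0,1)$ there are $\eta>0$ and $C\ge0$, depending only on $r$ and $\varepsilon$, with the following property. If (A.1) holds and all the $u^k$ lie in a subspace $V$ of dimension $r$, then*

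$$P(I)\le\varepsilon\Lambda(I)+CW(I).$$

To deduce the lemma, take $I=\{1,\dots,N\}$, $r=m$ and $\rho_k=\operatorname{dist}(z^k,S_{k+1})$. Let $u^k$ be the unit vector pointing from $z^k$ to its projection on $S_{k+1}$, with $u^k=0$ if $\rho_k=0$. Then $(u^k)^{\mathsf T}(\nu-z^k)\ge\rho_k$ for all $\nu\in S_{k+1}$, which gives (A.1). For $\nu\in S_{N+1}$ it also gives

$$\rho_k+(u^k)^{\mathsf T}(z^k-z^i)\le(u^k)^{\mathsf T}(\nu-z^i)\le\|\nu-z^i\|.$$

Hence $W(I)\le\max_{i\in I}\operatorname{dist}(z^i,S_{N+1})$, as required.

We prove the claim by induction on $r$. If $r=0$, then (A.1) with $l=k+1$ shows that $\eta=\varepsilon$ and $C=0$ suffice. Let $r\ge1$, and let $\eta'$ and $C'$ be the constants for $r-1$ and $\varepsilon/4$. Set

$$K=C'+1,\qquad\tau=\min\Big\{\frac{\eta'}2,\frac{\varepsilon}{4K}\Big\},\qquad Q=r!\Big(\frac8{\tau^2}\Big)^r,\qquad\eta=\min\Big\{\frac{\eta'}2,\frac{\varepsilon}{32KQ}\Big\}.$$

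*Division into blocks.* Call an interval $J$ *flat* if some unit vector $e\in V$ satisfies $|e^{\mathsf T}u^k|\le\tau$ for all $k\in J$. Partition $I$ from left to right into blocks, ending each block as soon as it ceases to be flat or $I$ is exhausted. Only the last block can be flat, and every block is flat after its last index is removed.

Let $J$ be a block, let $J'$ be $J$ without its last index, and let $e$ show that $J'$ is flat. On $J'$, replace each $u^k$ by its projection on $V\cap e^\perp$. The projected vectors satisfy (A.1) with $\eta+\tau\le\eta'$ in place of $\eta$. Their value of $W(J')$ is at most $W(J)+\tau\Lambda(J)$. The last index contributes at most $W(J)$ to $P(J)$, so the induction hypothesis gives

$$P(J)\le\tfrac\varepsilon4\Lambda(J)+C'\big(W(J)+\tau\Lambda(J)\big)+W(J)\le\tfrac\varepsilon2\Lambda(J)+KW(J).$$

Let $\mathcal J$ be the family of blocks that are not flat and satisfy $W(J)\ge\tau\Lambda(J)$. Any other block is either the last one or satisfies $KW(J)\le\frac\varepsilon4\Lambda(J)$. Therefore

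$$P(I)\le\tfrac{3\varepsilon}4\Lambda(I)+KW(I)+K\sum_{J\in\mathcal J}W(J).\tag{A.2}$$

*A set of directions for each block.* For $J\in\mathcal J$, let $i_J\le k_J$ attain the maximum that defines $W(J)$. Put

$$y_J=z^{i_J},\qquad\Theta_J=u^{k_J}+\tfrac\tau2\operatorname{conv}\big(\{0\}\cup\{u^k\mid k\in J\}\big).$$

The set $\Theta_J$ lies in the ball of radius $2$ about the origin of $V$, whose $r$-dimensional volume is at most $4^r$. Since $J$ is not flat, we can select $r$ of the vectors $u^k$, $k\in J$, each at distance more than $\tau$ from the span of those selected before it. Together with $0$, they span a simplex of volume at least $\tau^r/r!$. Thus

$$\operatorname{vol}\Theta_J\ge(\tau^2/2)^r/r!=4^r/Q.\tag{A.3}$$

We need two estimates for vectors in $\Theta_J$. First let $l\in I$ with $l>\max J$, and write $s=s(\min J,l)$. By (A.1),

$$(u^{k_J})^{\mathsf T}(z^l-y_J)\ge W(J)-\eta s,\qquad(u^k)^{\mathsf T}(z^l-y_J)\ge-\Lambda(J)-\eta s\quad\forall k\in J.$$

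Since $\tau\Lambda(J)\le W(J)$ and $\tau<1$, we obtain

$$\theta^{\mathsf T}(z^l-y_J)\ge\tfrac12W(J)-2\eta\,s(\min J,l)\qquad\forall\theta\in\Theta_J.\tag{A.4}$$

Second, let $i\in I$ with $i<\min J$. The definitions of $W(I)$ and $W(J)$ give

$$(u^{k_J})^{\mathsf T}(y_J-z^i)\le W(I)-W(J),\qquad(u^k)^{\mathsf T}(y_J-z^i)\le W(I)+\Lambda(J)\quad\forall k\in J.$$

Hence

$$\theta^{\mathsf T}(y_J-z^i)\le2W(I)-\tfrac12W(J)\qquad\forall\theta\in\Theta_J.\tag{A.5}$$

*Averaging over directions.* Fix $\theta\in V$, and let $J_1,\dots,J_t$ be, in order, the blocks $J\in\mathcal J$ with $\theta\in\Theta_J$. We assert that

$$\sum_{a=1}^tW(J_a)\le4W(I)+8\eta\Lambda(I).\tag{A.6}$$

This is clear for $t\le1$. For $t\ge2$, add the inequalities (A.4) with $J=J_a$ and $l=i_{J_{a+1}}$, for $a=1,\dots,t-1$. Each step of the path occurs in at most two of the lengths $s(\min J_a,i_{J_{a+1}})$, so

$$\theta^{\mathsf T}(y_{J_t}-y_{J_1})\ge\tfrac12\sum_{a=1}^{t-1}W(J_a)-4\eta\Lambda(I).$$

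By (A.5), the left side is at most $2W(I)-\frac12W(J_t)$. This proves (A.6).

Integrating (A.6) over the ball of radius $2$ in $V$, and using (A.3), we get

$$\sum_{J\in\mathcal J}W(J)\le Q\big(4W(I)+8\eta\Lambda(I)\big).$$

Since $8KQ\eta\le\varepsilon/4$, substitution in (A.2) yields

$$P(I)\le\varepsilon\Lambda(I)+K(1+4Q)W(I).$$

This is the claim with $C=K(1+4Q)$. $\square$

## References

[1] A. Auslender, M. Teboulle and S. Ben-Tiba, "Interior proximal and multiplier methods based on second order homogeneous kernels," *Mathematics of Operations Research* 24 (1999) 645–668.

[2] A. Ben-Tal and M. Zibulevsky, "Penalty/barrier multiplier methods for convex programming problems," *SIAM Journal on Optimization* 7 (1997) 347–366.

[3] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming* 195 (2022) 553–603.

[4] H. Chen, J. Fan and A.M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536 (2026).

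[5] P.L. Combettes and B.C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Analysis* 78 (2013) 17–31.

[6] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis* 25 (2015) 1211–1239.

[7] P. Frankel, G. Garrigos and J. Peypouquet, "Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates," *Journal of Optimization Theory and Applications* 165 (2015) 874–900.

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[9] B.W. Kort and D.P. Bertsekas, "A new penalty function method for constrained minimization," in: *Proceedings of the 1972 IEEE Conference on Decision and Control* (New Orleans, 1972) pp. 162–166.

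[10] B.W. Kort and D.P. Bertsekas, "Combined primal-dual and penalty methods for convex programming," *SIAM Journal on Control and Optimization* 14 (1976) 268–294.

[11] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata* 38 (1991) 211–227.

[12] L.A. Parente, P.A. Lotito and M.V. Solodov, "A class of inexact variable metric proximal point algorithms," *SIAM Journal on Optimization* 19 (2008) 240–260.

[13] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[14] P.J.S. Silva, J. Eckstein and C. Humes, Jr., "Rescaling and stepsize selection in proximal methods using separable generalized distances," *SIAM Journal on Optimization* 12 (2001) 238–261.

[15] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," *Journal of the London Mathematical Society* 96 (2017) 455–481.

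[16] P. Tseng and D.P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming* 60 (1993) 1–19.
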